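\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
{\Large \textbf{Asymptotic expansion of the multiple maximum variance discrepancy under homogeneity, without Cram\'er's condition}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We study the null distribution of the multiple maximum variance discrepancy (MMVD) statistic, proposed by Balogoun and Nkiet for comparing $k$ distributions on a Hilbert space. Their limit theorem is strengthened to an Edgeworth expansion with two correction terms. As soon as the limiting series has infinitely many nonzero terms, the uniform remainder is $O(n^{-3+\varepsilon})$ for $k\geqslant3$ and $O(n^{-5/2+\varepsilon})$ for $k=2$. No smoothness is assumed, and the statistic may be lattice valued. The exponent $3$ cannot be improved. Under a mild further condition, satisfied by Gaussian data and the Gaussian kernel, the expansion holds to every order.

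\section{Introduction}

Deciding whether several samples share one distribution is a basic statistical problem, which kernel embeddings have made tractable for functional data. The maximum mean discrepancy of \cite{gretton} compares two mean embeddings, and its generalization (GMMD) to several populations is studied in \cite{bno}. Makigusa \cite{makigusa} compared two covariance embeddings instead. Balogoun and Nkiet \cite{bn} then introduced the multiple maximum variance discrepancy (MMVD) in order to test
\[
\mathscr{H}_0\,:\,\mathbb{P}_1=\mathbb{P}_2=\cdots=\mathbb{P}_k .
\]
Their main theorem states that, under $\mathscr H_0$, the normalized statistic converges in distribution to a series of Gaussian quadratic forms. It gives no rate.

The accuracy of such approximations is well understood for quadratic statistics. Errors of order $n^{-1}$ were obtained in \cite{bg97,bg99} with nine nonzero eigenvalues and, for quadratic forms, in \cite{gz} from dimension five. Recently, \cite{nssu} gave a dimension-free bound of this order for centered balls, and \cite{liu} found the optimal, slower rates for degenerate $U$-statistics under a third moment. For quadratic statistics the order $n^{-1}$ is a barrier: without a smoothness condition of Cram\'er's type, the distribution function may have jumps of that size. The work closest to ours is that of G\"otze \cite{g89} (see also \cite{g84}). He showed that a sufficiently nondegenerate $r$-th derivative of a functional can replace Cram\'er's condition and yields expansions with remainder $O(n^{-r/2+\varepsilon})$. For a polynomial of degree four, such as the MMVD statistic, this order is at best $n^{-2+\varepsilon}$. Moreover, the quartic part of this statistic is strongly degenerate, since it is a function of only $k(k+1)/2$ inner products.

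In this paper, we show that for $k\geqslant 3$ the MMVD statistic nevertheless has an expansion with remainder $O(n^{-3+\varepsilon})$, with no smoothness condition, and that this exponent is optimal. The cubic part confines the large values of the characteristic function to well separated windows. A sharp bound for the degenerate quartic part, applied to subsamples whose size is adapted to each pair of windows, then controls their total contribution. Section 2 defines the statistic and the terms of the expansion. The main theorem is stated in Section 3. Section 4 deals with the Gaussian kernel and with optimality. All proofs are gathered in Section 5.

\section{The statistic and its Edgeworth terms}

In this section, we write the statistic as a polynomial in a normalized sum and define the associated expansion. The hypothesis $\mathscr H_0$ is in force throughout, $k\geqslant2$ is fixed, and $X$ has the common distribution $\mathbb P$ on a separable Hilbert space $\mathcal X$.

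Let $K$ be the kernel of a reproducing kernel Hilbert space $\mathcal H$ of functions on $\mathcal X$. We observe $k$ independent i.i.d.\ samples $\{X^{(j)}_1,\cdots,X^{(j)}_{n_j}\}$, put $n=\sum_jn_j$ and $\pi_j=n_j/n$, and assume:

\bigskip
\noindent$(\mathscr A_1)$: $K$ is bounded and measurable, and $\mathcal H$ is separable;

\smallskip
\noindent$(\mathscr A_2)$: $\min_j\pi_j\geqslant\pi_0$ for a constant $\pi_0>0$.
\bigskip

\noindent Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert--Schmidt operators on $\mathcal H$, and put
\[
\phi(x)=K(x,\cdot)-\E K(X,\cdot),\qquad V=\E\,\phi(X)^{\otimes2},\qquad \psi(x)=\phi(x)^{\otimes2}-V .
\]
If $\widehat V_j$ is the empirical covariance operator of the $K(X_i^{(j)},\cdot)$, with divisor $n_j$, the statistic of \cite{bn} is
\[
\widehat T_n=\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell\|\widehat V_j-\widehat V_\ell\|^2=\sum_{j,\ell=1}^kw_{j\ell}\ip{\widehat V_j-V}{\widehat V_\ell-V},
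\]
where $w_{jj}=1+(k-2)\pi_j$ and $w_{j\ell}=-(\pi_j+\pi_\ell)$ for $j\ne\ell$.

Let $\mathcal E=(\mathcal H\times\mathcal S)^k$. To an observation $x$ of the $j$-th sample we attach the vector of $\mathcal E$ having $(\phi(x),\psi(x))$ in position $j$ and zeros elsewhere. This gives independent centered vectors $\zeta_1,\cdots,\zeta_n$. We write $\zeta^{(j)}$ for a generic one from sample $j$, and put $h=n^{-1/2}$ and $S=h\sum_i\zeta_i$. For $(u_j,U_j)_{j\leqslant k}\in\mathcal E$, define the forms
\[
Q_2=\sum_{j,\ell}\frac{w_{j\ell}}{\pi_j\pi_\ell}\ip{U_j}{U_\ell},\quad
Q_3=-2\sum_{j,\ell}\frac{w_{j\ell}}{\pi_j\pi_\ell^2}\ip{U_ju_\ell}{u_\ell},\quad
Q_4=\sum_{j,\ell}c_{j\ell}\ip{u_j}{u_\ell}^2,
\]
with $c_{j\ell}=w_{j\ell}/(\pi_j\pi_\ell)^2$. When $S=(u_j,U_j)_j$, one has $\widehat V_j-V=h\pi_j^{-1}U_j-h^2\pi_j^{-2}u_j^{\otimes2}$. Therefore
\[
n\widehat T_n=\mathcal T_h(S),\qquad \mathcal T_h:=Q_2+hQ_3+h^2Q_4 .
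\]

Consider the commuting differential operators $\mu_{j,a}f(z)=\E f^{(a)}(z)(\zeta^{(j)},\cdots,\zeta^{(j)})$. The cumulant operators $\kappa_{j,a}$, of order $a$, and the formal series $M_j$ and $\mathcal L_j$ are given by
\[
M_j=\sum_{a\geqslant0}\frac{h^a}{a!}\mu_{j,a}=\exp\Big(\sum_{a\geqslant2}\frac{h^a}{a!}\kappa_{j,a}\Big),\qquad
\mathcal L_j=\sum_{a\geqslant3}\frac{h^{a-2}}{a!}\kappa_{j,a}.
\]
Let $G$ be a centered Gaussian vector of $\mathcal E$ with the same covariance as $S$.

\begin{definition}
For $r\geqslant0$ and $t\in\mathbb R$, $\chi_r(t)$ is the coefficient of $h^{2r}$ in the formal series
\[
\E\Big[\Big(\exp\Big(\sum_j\pi_j\mathcal L_j\Big)e^{\ii t\mathcal T_h}\Big)(G)\Big].
\]
\end{definition}

\noindent These functions depend on the sample sizes only through $(\pi_1,\cdots,\pi_k)$. With $f=e^{\ii tQ_2}$ and $\kappa_a=\sum_j\pi_j\kappa_{j,a}$, one has $\chi_0(t)=\E f(G)$ and
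\[
\chi_1(t)=\E\Big[\Big\{\Big(\frac{\kappa_4}{24}+\frac{\kappa_3^2}{72}\Big)f+\frac{\ii t}6\kappa_3(Q_3f)+\Big(\ii tQ_4-\frac{t^2}2Q_3^2\Big)f\Big\}(G)\Big].
\]

\section{Expansion of the null distribution}

We now introduce two further conditions and state the main result.

\subsection{Assumptions}

Let $\lambda_1\geqslant\lambda_2\geqslant\cdots$ be the eigenvalues of the covariance operator of $\psi(X)$. They are the weights in the limit law of \cite{bn}. Our main condition is:

\bigskip
\noindent$(\mathscr A_3)$: $V$ has infinite rank.
\bigskip

\noindent Linearly independent vectors have linearly independent tensor squares, so $(\mathscr A_3)$ holds if and only if $\lambda_p>0$ for all $p$. The next condition implies $(\mathscr A_3)$ and is only used for expansions of arbitrary order.

\bigskip
\noindent$(\mathscr A_4)$: for every small $r>0$ there is an exchangeable pair $(X,X')$ with margins $\mathbb P$ and $\|\phi(X)-\phi(X')\|\leqslant r$, such that every sequence $r\to0$ has a subsequence along which $\Sigma_r=r^{-2}\E(\phi(X)-\phi(X'))^{\otimes2}$ converges in norm to an operator of infinite rank.

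\subsection{Asymptotic expansion under $\mathscr H_0$}

We denote by $\varphi_n$ the characteristic function of $n\widehat T_n$.

\begin{thm}\label{main}
Suppose that $\mathscr H_0$, $(\mathscr A_1)$ and $(\mathscr A_2)$ hold.

\noindent(i) For every integer $s\geqslant0$ there is $C_s$ such that, for all $t\in\mathbb R$,
\[
\Big|\varphi_n(t)-\sum_{r=0}^sn^{-r}\chi_r(t)\Big|\leqslant C_s\,n^{-s-1}|t|(1+|t|)^{C_s}.
\]
(ii) Under $(\mathscr A_3)$, $\chi_r(t)=\int e^{\ii tx}dF_r(x)$, where $F_r(-\infty)=0$ and $F_r'$ is a real Schwartz function. Putting
\[
\mathcal R_{n,s}=\sup_{x\in\mathbb R}\Big|P(n\widehat T_n\leqslant x)-\sum_{r=0}^sn^{-r}F_r(x)\Big|,
\]
we have, for every $\varepsilon>0$,
\[
\mathcal R_{n,2}=O(n^{-3+\varepsilon})\ \text{ if }k\geqslant3,\qquad
\mathcal R_{n,2}=O(n^{-5/2+\varepsilon})\ \text{ if }k=2 .
\]
(iii) Under $(\mathscr A_4)$, $\mathcal R_{n,s}=O(n^{-s-1})$ for all $s\geqslant0$ and $k\geqslant2$.
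\end{thm}

\begin{remark}
This theorem contains Theorem 1 of \cite{bn}. Indeed, with independent standard normal variables $Y_{j,p}$, $Q_2(G)$ is distributed as
\[
\sum_{p\geqslant1}\lambda_p\sum_{j=1}^k\Big\{(\pi_j^{-1}+k-2)Y_{j,p}^2-2\sum_{\ell\neq j}\pi_\ell^{1/2}\pi_j^{-1/2}Y_{j,p}Y_{\ell,p}\Big\}.
\]
If $\pi_j\to\rho_j$, part (i) with $s=0$ gives the limit found there, in which $Z_p=\sum_jY_{j,p}^2$.
\end{remark}

\begin{remark}
For every $k\geqslant 2$, part (ii) gives $\mathcal R_{n,1}=O(n^{-2})$ and $\mathcal R_{n,0}=n^{-1}\sup|F_1|+O(n^{-2})$. Some rank condition is needed: if $\mathbb P$ is carried by two points, $k=3$ and the sizes are equal, then $P(\widehat T_n=0)\geqslant c/n$.
\end{remark}

\section{The Gaussian kernel}

In this section, we examine the assumptions and the sharpness of Theorem \ref{main} for the kernel $K(x,y)=\exp(-\gamma\|x-y\|^2)$, $\gamma>0$, which is used in \cite{bn}.

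\begin{prop}\label{gauss}
For this kernel, $(\mathscr A_3)$ holds unless $\mathbb P$ has finite support. Condition $(\mathscr A_4)$ holds if, for some nonzero $e\in\mathcal X$,
\begin{equation}\label{tv}
\limsup_{r\downarrow0}\ \sup_{B}\,|P(X\in B)-P(X+re\in B)|<1 .
\end{equation}
\end{prop}

\noindent Condition \eqref{tv} is satisfied when $X=X_0+\xi e$, where the real variable $\xi$ has a density and is independent of $X_0$. This covers every Gaussian distribution other than a point mass.

\begin{prop}\label{lower}
Let the support of $\mathbb P$ be an infinite orthonormal sequence of $\mathcal X$, and let $n_1=\cdots=n_k$. For the Gaussian kernel, $(\mathscr A_1)$--$(\mathscr A_3)$ hold, and there is $c>0$ such that, for all such sizes and every continuous function $F$,
\[
\sup_x|P(n\widehat T_n\leqslant x)-F(x)|\geqslant c\,n^{-3}.
\]
For the GMMD statistic, in which the $\widehat V_j$ are replaced by the empirical mean embeddings, the lower bound is $c\,n^{-1}$.
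\end{prop}

\noindent Thus, for every $k\geqslant2$, two correction terms are valid under $(\mathscr A_3)$ and a third one is not in general, whereas for the GMMD even the first one can fail. For $k\geqslant3$ the exponent in Theorem \ref{main}(ii) is optimal. For $k=2$ we only show that the best exponent lies in $[5/2,3]$. We do not know whether the factor $n^{\varepsilon}$ can be removed.

\section{Proofs}

Constants $c,C$ may depend on $K$, $\mathbb P$, $k$, $\pi_0$ and on fixed auxiliary parameters, such as a small number $\delta>0$. We take $n$ large. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in the stated range. In Sections 5.1 and 5.2 we rescale $K$ so that $\|\phi\|\leqslant1/2$. We put
\[
D=k(k+1)/2,\qquad Z=(\ip{u_j}{u_\ell})_{j\leqslant\ell}\in\mathbb R^D .
\]

We use three classical facts. First, a sum of $m$ independent centered Hilbert-valued vectors of norm at most $1$ has $L^p$ norm at most $C_p\sqrt m$. So its norm exceeds $n^\delta\sqrt m$ with negligible probability. Second, by Esseen's inequality \cite{esseen}, every random vector $Y$ of $\mathbb R^d$ satisfies
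\begin{equation}\label{ess}
\sup_aP(|Y-a|\leqslant\varrho)\leqslant C_d\,\varrho^d\int_{|\alpha|\leqslant1/\varrho}|\E e^{\ii\alpha\cdot Y}|\,d\alpha .
\end{equation}
Third, fix a $C^\infty$ characteristic function $\omega$ supported in $[-1,1]$. Let $F$ be a distribution function with finite mean, and let $\widetilde F$ have the same limits at $\pm\infty$ and a Schwartz derivative. If $\varphi,\chi$ are their Fourier--Stieltjes transforms, the smoothing inequality \cite[Section 12]{br} gives, for $N>0$,
\begin{equation}\label{smooth}
\sup|F-\widetilde F|\leqslant C\sup_x\Big|\int e^{-\ii tx}\,\frac{\varphi(t)-\chi(t)}{t}\,\omega(t/N)\,dt\Big|+\frac{C\sup|\widetilde F'|}N .
\end{equation}

\subsection{Preliminary lemmas}

Let $\zeta=(\zeta_i)$ be any finite family of independent bounded random vectors. A function of $\zeta$ has \emph{order at most $r$} if it is a sum of real measurable functions of at most $r$ coordinates each. For a continuous form $Q$ of degree $r$, put
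\[
[Q]_\zeta=\sup\Big\{\big|\E e^{\ii(Q(\sum_i\zeta_i)+R)}\big|\ :\ R\text{ has order at most }r-1\Big\}.
\]
Let $(\zeta_i,\zeta_i')$ be independent exchangeable pairs and $\Delta_i=\zeta_i-\zeta_i'$. Let $\eta_i,\eta_i'$ be further independent variables, uniform on $\{0,1\}$. We write $[Q]_{\eta\Delta}$ for the above quantity for the family $(\eta_i\Delta_i)$, with $\Delta$ held fixed.

Part (a) below is Weyl's differencing as used by G\"otze \cite{g79,g84}. Part (b) follows the multiplicative inequality of \cite{bg97,bg99}; an analogue for exponential sums of higher degree appears in \cite{rm}.

\begin{lem}\label{diff}
Let $I_1,\cdots,I_r$ be disjoint sets of indices.

\noindent(a) If $\zeta'$ is independent of $\zeta$, then $[Q]_\zeta^{2^r}\leqslant\E\exp\big(\ii Q^{(r)}(\sum_{I_1}\Delta_i,\cdots,\sum_{I_r}\Delta_i)\big)$.

\noindent(b) If $\zeta'$ is independent of $\zeta$, $f$ and $g$ have order at most $r$, and $f-g-Q(\sum_i\zeta_i)$ has order at most $r-1$, then $|\E e^{\ii f}|\,|\E e^{\ii g}|\leqslant\E[Q]_{\eta\Delta}$.

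\noindent(c) In all cases $[Q]_\zeta\leqslant\E[Q]_{\eta\Delta}$ and, with $W_b=\sum_{i\in I_b}(\eta_i-\eta_i')\Delta_i$,
\begin{equation}\label{weyl}
\big(\E[Q]_{\eta\Delta}\big)^{2^r}\leqslant\E\exp\big(\ii Q^{(r)}(W_1,\cdots,W_r)\big).
\end{equation}
\end{lem}

\begin{proof}
(a) Fix the coordinates outside the blocks and apply the Cauchy--Schwarz inequality once for each block. The phase is replaced by its $r$-fold difference, which annihilates $R$ and turns $Q$ into its $r$-th derivative $Q^{(r)}$.

(b) Put $\zeta^\eta=(\zeta_i'+\eta_i\Delta_i)_i$. As $(\zeta^\eta,\zeta^{1-\eta})$ is distributed as $(\zeta,\zeta')$, the left side equals
\[
\big|\E\exp\big(\ii\{f(\zeta^\eta)-(-1)^rg(\zeta^{1-\eta})\}\big)\big| .
\]
Given $(\zeta,\zeta')$, both $f(\zeta^\eta)$ and $g(\zeta^\eta)$ are multilinear polynomials in $\eta$ of degree at most $r$. Changing $\eta$ into $1-\eta$ multiplies the part of degree $r$ by $(-1)^r$. So the phase has the same part of degree $r$ as $(f-g)(\zeta^\eta)$, hence as $Q(\sum\eta_i\Delta_i)$, and the conditional expectation is bounded in modulus by $[Q]_{\eta\Delta}$.

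(c) The first claim follows in the same way, since $\zeta^\eta$ is distributed as $\zeta$. For \eqref{weyl}, apply (a) given $\Delta$, and then Jensen's inequality.
\end{proof}

In the rest of this subsection $(\mathscr A_3)$ is assumed. A \emph{$\phi$-walk of length $m$} is a sum of $m$ independent copies of $\eta(\phi(X)-\phi(X'))$. Here $X,X',\eta$ are independent, $X'$ has distribution $\mathbb P$, and $\eta$ is Bernoulli with parameter $1$, $1/2$ or $1/4$. We define $\psi$-walks likewise. The steps have norm at most $1$, a nonnegative characteristic function and a covariance of infinite rank.

A symmetric variable $y$ with $|y|\leqslant1$ satisfies
\begin{equation}\label{cos}
0\leqslant\E e^{\ii y}\leqslant\exp(-\E y^2/3).
\end{equation}
Let $W$ be a sum of $m$ i.i.d.\ symmetric vectors of norm at most $1$, whose covariance has $d$ eigenvalues at least $\sigma^2$. Projecting on the corresponding eigenvectors, we get from \eqref{ess} and \eqref{cos}
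\begin{equation}\label{ball}
P(\|W\|\leqslant\varrho)\leqslant C_d\big(\varrho/(\sigma\sqrt m)\big)^d\qquad\text{for }\varrho\geqslant1 .
\end{equation}

\begin{lem}\label{bil}
Let $m\leqslant n$, and let $W_1,W_2$ be independent $\phi$-walks, or independent $\psi$-walks, of lengths at least $m$. Then $\E e^{\ii\theta\ip{W_1}{W_2}}$ is negligible for $n^\delta/m\leqslant|\theta|\leqslant n^{-\delta}$.
\end{lem}

\begin{proof}
The characteristic functions of the steps lie in $[0,1]$, so shortening a walk can only increase the expectation. We may thus take both lengths equal to $m_0=\lfloor n^{\delta/2}/|\theta|\rfloor\geqslant n^\delta$. Since $|\theta|\sqrt{m_0}\leqslant n^{-\delta/4}$, we have $|\theta|\|W_1\|\leqslant1$ outside an event of negligible probability. Let $\Sigma$ be the covariance of a step of $W_2$. By \eqref{ball} with $d$ arbitrary, $\|\Sigma^{1/2}W_1\|\geqslant\sqrt{m_0}\,n^{-\delta/4}$ outside another such event. When both inequalities hold, \eqref{cos} bounds the expectation given $W_1$ by $\exp(-m_0^2\theta^2n^{-\delta/2}/3)\leqslant\exp(-cn^{\delta/2})$.
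\end{proof}

Let $\mathcal H_0=(\ker V)^\perp$, the closed linear span of the support of $\phi(X)$.

\begin{lem}\label{tri}
Let $m\leqslant n$ and let $W,f,g$ be independent. Suppose that $W$ is a $\psi$-walk and $f$ a $\phi$-walk, both of length $m$. Suppose that $g$ is a sum of $m$ i.i.d.\ symmetric vectors of $\mathcal H_0$ of norm at most $1$, whose covariance $\Sigma^{(n)}$ converges in norm to an operator $\Sigma$ of infinite rank. Then $\E e^{\ii\theta\ip{Wf}{g}}$ is negligible for $n^\delta m^{-3/2}\leqslant|\theta|\leqslant n^{-\delta}m^{-1}$.
\end{lem}

\begin{proof}
The range of $\theta$ forces $m\geqslant n^{4\delta}$. Outside an event of negligible probability, $\|f\|$ and $\|g\|$ are at most $M=\sqrt m\,n^{\delta/4}$. Then \eqref{cos} bounds the expectation given $(f,g)$ by $\exp(-cm\theta^2\ip{C_fg}{g})$, where $C_f$ is the covariance operator of $\ip{\phi(X)}{f}\phi(X)$ for fixed $f$. As $m^3\theta^2\geqslant n^{2\delta}$, it suffices to prove, for each $d$, that
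\begin{equation}\label{aim}
P\big(\|f\|\leqslant M,\ \ip{C_fg}{g}\leqslant m^2n^{-\delta}\big)=O(n^{-d\delta/4}).
\end{equation}

Since $\Sigma$ has infinite rank and vanishes on $\mathcal H_0^\perp$, the support of $\phi(X)$ contains $2d$ points with linearly independent images under $\Sigma^{1/2}$. Choose disjoint closed balls $B_1,\cdots,B_{2d}$ of $\mathcal H_0$ around them, so small that the matrix $(\ip{\Sigma^{(n)}b_i}{b_{i'}})_{i,i'}$ is at least $cI$ for large $n$ and all choices of $b_i\in B_i$. The vectors $a_i=\E(\phi(X)\mid\phi(X)\in B_i)\in B_i$ are linearly independent in $\mathcal H_0$. Hence the steps of $(\ip f{a_i})_i$ have a fixed nondegenerate covariance. Apply \eqref{ball} to each set of $d$ coordinates. With probability $1-O(n^{-d\delta/4})$, at least $d+1$ indices satisfy $\ip f{a_i}^2\geqslant mn^{-\delta/2}$.

Fix such an $f$ with $\|f\|\leqslant M$, and write $\phi$ for $\phi(X)$. Jensen's inequality gives
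\[
\E\big(\ip\phi f^2\phi^{\otimes2}\big)\geqslant\sum_ip_i\,b_i^{\otimes2},\qquad
p_i:=\E\big(\ip\phi f^2\mathbf 1_{\{\phi\in B_i\}}\big)\geqslant P(\phi\in B_i)\ip f{a_i}^2,
\]
where $b_i\in B_i$ is the barycenter of $\phi$ for the weight defining $p_i$ (any point of $B_i$ if $p_i=0$). The operator on the left differs from $C_f$ by an operator of rank at most one. Therefore $(\Sigma^{(n)})^{1/2}C_f(\Sigma^{(n)})^{1/2}$ has $d$ eigenvalues at least $cmn^{-\delta/2}$, and so does $C_f^{1/2}\Sigma^{(n)}C_f^{1/2}$. The steps of $C_f^{1/2}g/M$ have norm at most $1$. Now \eqref{ball}, with $\sigma^2=cn^{-\delta}$ and $\varrho=\sqrt m\,n^{-3\delta/4}$, gives \eqref{aim}.
\end{proof}

The next lemma is the key estimate. For $3m\leqslant\min_jn_j$, we write $[Q]_m$ for $[Q]_\zeta$ when $\zeta$ consists of the first $3m$ vectors of each sample.

\begin{lem}\label{quart}
If $\vartheta=\theta-\theta'$ satisfies $0<|\vartheta|m\leqslant n^{-2\delta}$, then
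\[
[\theta Q_4]_m\,[\theta'Q_4]_m\leqslant C\Big(\frac{n^{2\delta}}{|\vartheta|m^2}\Big)^{D/2}.
\]
\end{lem}

\begin{proof}
Put $\varrho=n^\delta/(|\vartheta|m)\geqslant n^{3\delta}$. By Lemma \ref{diff}(b), it suffices to show that
\begin{equation}\label{goal}
\E\big([\vartheta Q_4]_{\eta\Delta}^2\big)\leqslant C(\varrho\,n^\delta/m)^D .
\end{equation}
Since $(\varrho n^\delta/m)^D\geqslant n^{-D}$, errors of order $n^{-D}$ are harmless.

\smallskip
\noindent\emph{Differencing.} Split the indices into $I_0,I_1,I_2$, each containing $m$ indices of every sample. Put $y=\sum_{I_0}\eta_i\Delta_i$, $y'=\sum_{I_0}\eta_i'\Delta_i$, $\tilde y=y-y'$ and $x=\sum_{I_1\cup I_2}\eta_i\Delta_i$. We write $x_j,\tilde y_j$ for the components in $\mathcal H$. The symbols $\E_x,P_x$ refer to integration over $(\eta_i)_{i\in I_1\cup I_2}$ only.

Let $R$ have order at most $3$. Up to terms of degree at most two in $x$, the difference $Q_4(x+y)-Q_4(x+y')$ equals $\Lambda\cdot Z$, where $Z=Z(x)$ and
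\[
\Lambda_{j\ell}=2(2-\delta_{j\ell})c_{j\ell}\big(\ip{\tilde y_j}{x_\ell}+\ip{\tilde y_\ell}{x_j}\big),\qquad j\leqslant\ell ,
\]
with $\delta_{j\ell}$ the Kronecker symbol. The terms of $R$ involving no index of $I_0$ cancel in the corresponding difference. So the Cauchy--Schwarz inequality gives, for fixed $\Delta$,
\[
\big|\E_\eta e^{\ii(\vartheta Q_4(x+y)+R)}\big|^2\leqslant\E_{y,y'}|J|,\qquad J=\E_xe^{\ii(\vartheta\Lambda\cdot Z+R_2)},
\]
where $\E_{y,y'}$ integrates over $(\eta_i,\eta_i')_{i\in I_0}$, and $R_2$ has order at most $2$ in the coordinates of $I_1\cup I_2$. Note that $\Lambda$ has order one in these coordinates.

\smallskip
\noindent\emph{Only one small ball of frequencies matters.} For $\beta\in\mathbb R^D$, let $\Phi(\beta)$ be the supremum of $|\E_xe^{\ii(\beta\cdot Z+R_2+R_1)}|$ over all $R_1$ of order at most $1$. For $\alpha=\beta-\beta'$, let $\alpha_{j\ell}$ be a coordinate of largest modulus. Apply Lemma \ref{diff}(b) and \eqref{weyl} to the family $(\eta_i\Delta_i)_{i\in I_1\cup I_2}$, with blocks formed by sample $j$ in $I_1$ and sample $\ell$ in $I_2$. This gives
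\[
\big(\Phi(\beta)\Phi(\beta')\big)^4\leqslant b(\alpha):=\E\big(e^{\ii(1+\delta_{j\ell})\alpha_{j\ell}\ip{W_1}{W_2}}\mid\Delta\big).
\]
Unconditionally, $W_1,W_2$ are independent $\phi$-walks of length $m$. By Lemma \ref{bil}, used with $\delta/2$, $\E b(\alpha)$ is negligible on $\mathcal A=\{n^\delta/m\leqslant|\alpha|\leqslant2n^{-\delta}\}$. The continuous function $\Phi$ attains its maximum over $\mathcal B=\{|\beta|\leqslant n^{-\delta}\}$ at some $\beta_0$. Then $\Phi(\beta)\leqslant b(\beta-\beta_0)^{1/8}$ on $\mathcal B$.

Let $\xi$ be an independent standard normal vector of $\mathbb R^D$, let $\sigma=n^{-D-2}$, and let $p_\sigma$ be the density of $\sigma\xi$. Since $|Z|\leqslant Cn^2$, replacing $\vartheta\Lambda$ by $\vartheta\Lambda+\sigma\xi$ gives
\[
|J|\leqslant Cn^{-D}+\int\big|\E_x\big(e^{\ii(\beta\cdot Z+R_2)}p_\sigma(\beta-\vartheta\Lambda)\big)\big|\,d\beta .
\]
By Fourier inversion of $p_\sigma$, the integrand is at most $C\sigma^{-D}\Phi(\beta)$. We use this bound when $\beta\in\mathcal B$ and $|\beta-\beta_0|\geqslant n^\delta/m$, and the bound $\E_xp_\sigma(\beta-\vartheta\Lambda)$ elsewhere. We obtain
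\begin{align*}
|J|\leqslant{}& Cn^{-D}+C\sigma^{-D}\int_{\mathcal A}b(\alpha)^{1/8}d\alpha+P_{x,\xi}\big(|\vartheta\Lambda+\sigma\xi|>n^{-\delta}\big)\\
&+\sup_aP_x(|\Lambda-a|\leqslant\varrho).
\end{align*}
This bound does not involve $R$, so its full expectation bounds the left side of \eqref{goal}. The expectation of the second term is negligible by Jensen's inequality. So is that of the third, because $\vartheta\Lambda$ has $L^p$ norm at most $C_p|\vartheta|m\leqslant C_pn^{-2\delta}$.

\smallskip
\noindent\emph{Concentration of $\Lambda$.} Let $\tilde x=\sum_{I_1\cup I_2}(\eta_i-\eta_i')\Delta_i$, and extend $\alpha$ to a symmetric matrix. Then
\[
\E|\E_xe^{\ii\alpha\cdot\Lambda}|^2=\E\exp\Big(4\ii\sum_{j,\ell}c_{j\ell}\alpha_{j\ell}\ip{\tilde y_j}{\tilde x_\ell}\Big).
\]
The $2k$ vectors $\tilde y_j,\tilde x_\ell$ are independent $\phi$-walks of length at least $m$. Their characteristic functions lie in $[0,1]$, so setting any of them to zero can only increase the right side. Keep only a pair for which $|\alpha_{j\ell}|$ is largest. Since $c\leqslant|c_{j\ell}|\leqslant C$, Lemma \ref{bil} shows that $\E|\E_xe^{\ii\alpha\cdot\Lambda}|$ is negligible on $\mathcal A$. In \eqref{ess} the range is $|\alpha|\leqslant1/\varrho\leqslant n^{-\delta}$. Up to a negligible term, only $|\alpha|\leqslant n^\delta/m$ contributes, and \eqref{goal} follows.
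\end{proof}

\subsection{Proof of Theorem \ref{main}}

We write $T=n\widehat T_n$ and proceed in six steps. Condition $(\mathscr A_3)$ is assumed from the second step on.

\bigskip
\noindent\textbf{First step:} We prove (i). Expansions for smooth functions of sums in Banach spaces go back to \cite{g81}; we give a direct argument.

\smallskip
Let $p=2s+1$. For $\tau\in[0,1]^k$, let $\mathcal P_\tau$ be the series $\exp(\sum_j\tau_j\mathcal L_j)$ truncated after $h^p$. Let $\gamma^{(j)}$ be centered Gaussian with the covariance of $\zeta^{(j)}$. The Taylor series of $f\mapsto\E f(\cdot+h\gamma^{(j)})$ is $N_j=\exp(h^2\kappa_{j,2}/2)$, and $M_j=N_j\exp(h^2\mathcal L_j)$. Let $\tau'$ be obtained by adding $h^2$ to $\tau_j$. Without truncation, $M_j\mathcal P_\tau-N_j\mathcal P_{\tau'}$ would vanish. The discarded tails are divisible by $h^{p+1}$ and have coefficients polynomial in $\tau$, while $M_j-1$, $N_j-1$ and $\tau'-\tau$ are divisible by $h^2$. Hence $M_j\mathcal P_\tau-N_j\mathcal P_{\tau'}$ is divisible by $h^{p+3}$.

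Now regard $f=e^{\ii t\mathcal T_h}-1$ as a fixed function. It satisfies $\|f^{(a)}(z)\|\leqslant C_a|t|(1+|t|)^a(1+\|z\|)^{4a+4}$ for all $a\geqslant0$. Taylor's formula gives
\[
\big|\E\mathcal P_\tau f(z+h\zeta^{(j)})-\E\mathcal P_{\tau'}f(z+h\gamma^{(j)})\big|\leqslant Ch^{p+3}|t|(1+|t|)^C(1+\|z\|)^C .
\]
Starting from $\tau=0$, replace the $n$ summands of $S$ one at a time by Gaussian ones, passing from $\tau$ to $\tau'$ each time. All intermediate sums have bounded moments, and the final value of $\tau$ is $\pi=(\pi_j)_j$. Thus
\[
\varphi_n(t)=\E\big(\mathcal P_\pi e^{\ii t\mathcal T_h}\big)(G)+O\big(h^{2s+2}|t|(1+|t|)^C\big).
\]
The main term is a smooth function of $h\in[-1,1]$, and each of its derivatives of positive order is $O(|t|(1+|t|)^C)$. It is even in $h$. Indeed $\mathcal T_{-h}(z)=\mathcal T_h(-z)$, $G$ is symmetric, and the coefficient of $h^a$ in $\mathcal P_\pi$ only contains derivatives whose order has the parity of $a$. A Taylor expansion in $h$ yields (i).

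\bigskip
\noindent\textbf{Second step:} We show that the $\chi_r$ are Schwartz functions, uniformly in $\pi$.

\smallskip
The function $\chi_r$ and its derivatives have the form $\E(\Pi(t,G)e^{\ii tQ_2(G)})$, with $\Pi$ a continuous polynomial. Let $g_1,\cdots,g_d$ be the standardized first $d$ principal components of the coordinate $U_1$ of $G$. Write $G=\sum_{p\leqslant d}g_pz_p+G'$, with $z_p\in\mathcal E$ and $G'$ independent of the $g_p$. Given $G'$, $Q_2(G)$ equals $w_{11}\pi_1^{-1}\sum_{p\leqslant d}\lambda_pg_p^2$ plus an affine function of the $g_p$. For a Schwartz function $f$ on $\mathbb R$, Parseval's formula gives
\[
\Big|\int f(y)e^{\ii(\alpha y^2+\beta y)}dy\Big|\leqslant C|\alpha|^{-1/2}\|\widehat f\|_{L^1}.
\]
Expand $\Pi$ in monomials of the $g_p$ and apply this to each variable. The expectation is $O(|t|^{a-d/2})$ as $|t|\to\infty$, where $a$ is the degree of $\Pi$ in $t$. As $d$ is arbitrary, the claim follows. Since $\chi_r(-t)=\overline{\chi_r(t)}$, this proves the first assertion of (ii). Note also that $\chi_r(0)=0$ for $r\geqslant1$.

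\bigskip
\noindent\textbf{Third step:} We use $Q_2$ to show that $\varphi_n(t)$ is negligible for $n^\delta\leqslant|t|\leqslant n^{3/4}$. This step and the next one follow the method of \cite{g84,g89}.

\smallskip
Let $m=\lfloor n^{1+\delta/2}/|t|\rfloor$. Let $W$ be the contribution to $S$ of the first $m$ vectors of sample $1$, and $S^0=S-W$. Then
\[
T=\mathcal T_h(S^0)+\mathcal T_h'(S^0)W+Q_2(W)+\Gamma,\qquad|\Gamma|\leqslant Ch\|W\|^2(1+\|S^0\|+\|W\|)^2 .
\]
The $L^p$ norm of $t\Gamma$ is at most $C_p|t|hm/n\leqslant C_pn^{-1/4}$. So we may replace $e^{\ii t\Gamma}$ by its Taylor polynomial of degree $p-1$, with an error $O(n^{-p/4})$.

Given $S^0$, this polynomial is a sum of at most $n^{C_p}$ terms. Each is bounded by $n^{C_p}$ and depends on at most $4p$ of the $m$ vectors. For each term, condition on these vectors too. The remaining phase is $tn^{-1}Q_2$, evaluated at the sum of the other vectors, plus a function of order at most one. By Lemma \ref{diff}(a), the conditional expectation of its exponential has modulus at most $(\E e^{\ii\theta\ip{W_1}{W_2}})^{1/4}$, with $\psi$-walks of length at least $m/3$ and $\theta=2tw_{11}/(n\pi_1^2)$. This is negligible by Lemma \ref{bil}, used with $\delta/4$. As $p$ is arbitrary, the claim follows.

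\bigskip
\noindent\textbf{Fourth step:} We use $Q_3$ to show that, for $|t|,|t'|\leqslant n^4$,
\begin{equation}\label{gap}
\varphi_n(t)\varphi_n(t')\ \text{ is negligible when }\ \tfrac12n^{1/2+\delta}\leqslant|t-t'|\leqslant2n^{2-\delta},
\end{equation}
and we prove (iii).

\smallskip
The quartic part of $tT$ is $tn\,q(z)$, where $q$ is a quadratic form on $\mathbb R^D$ with bounded coefficients and $z=n^{-2}Z(\sum_i\zeta_i)$ lies in $[-1,1]^D$. Multiply $e^{\ii tnq(z)}$ by a fixed smooth cutoff equal to $1$ on this cube. The Fourier transform of the product has $L^1$ norm at most $C(1+n|t|)^{D+1}$. Since $Q_2$ and the coordinates of $Z$ have order at most two, Fourier inversion gives
\begin{equation}\label{lin}
|\varphi_n(t)|\leqslant C(1+n|t|)^{D+1}\,[tn^{-2}Q_3]_\zeta,\qquad\zeta=(\zeta_1,\cdots,\zeta_n).
\end{equation}
Take one block of $m$ indices in sample $1$ and two in sample $2$. Lemma \ref{diff}(b) and \eqref{weyl} give
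\[
\big([tn^{-2}Q_3]_\zeta\,[t'n^{-2}Q_3]_\zeta\big)^8\leqslant\E e^{\ii\theta\ip{Wf}g},\qquad\theta=-\frac{4w_{12}(t-t')}{\pi_1\pi_2^2\,n^2},
\]
with independent walks as in Lemma \ref{tri}, $g$ being a $\phi$-walk. In the range \eqref{gap}, take $m=\lceil(n^{\delta/10}/|\theta|)^{2/3}\rceil=o(n)$. Then $|\theta|m\leqslant Cn^{-4\delta/15}$, so Lemma \ref{tri} applies with $\delta/10$ and proves \eqref{gap}.

Taking $t'=0$ and using the third step, we see that $\varphi_n(t)$ is negligible for $n^\delta\leqslant|t|\leqslant n^{7/4}$, for every $\delta>0$. On $|t|\leqslant n^\delta$, use (i) at order $s+1$, with $\delta(C_{s+1}+1)\leqslant1$. Together with the second step, this gives, for every $s$,
\begin{equation}\label{low}
\int_{|t|\leqslant n^{7/4}}\Big|\varphi_n(t)-\sum_{r\leqslant s}n^{-r}\chi_r(t)\Big|\frac{dt}{|t|}=O(n^{-s-1}).
\end{equation}

Now assume $(\mathscr A_4)$. We claim that $\varphi_n$ is negligible on $n^{7/4}\leqslant|t|\leqslant n^{s+2}$. Otherwise there are $A$ and, along a sequence $n\to\infty$, points $t_n$ in this range with $|\varphi_n(t_n)|>n^{-A}$. Put $r_n=n/|t_n|\to0$, and pass to a subsequence along which $\Sigma_{r_n}$ converges to an operator of infinite rank. Apply Lemma \ref{diff}(c) with the same three blocks and $m=\lfloor n^{3/4}\rfloor$. Use the pairs of $(\mathscr A_4)$ at scale $r_n$ in the third block, and independent copies elsewhere. With $g$ the $\phi$-component of $W_3/r_n$, we get $[t_nn^{-2}Q_3]^8_\zeta\leqslant\E e^{\ii\theta\ip{Wf}g}$, where $c/n\leqslant|\theta|\leqslant C/n$. By Lemma \ref{tri} and \eqref{lin}, $\varphi_n(t_n)$ is negligible, a contradiction. Part (iii) now follows from \eqref{low} and \eqref{smooth} with $N=n^{s+2}$.

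\bigskip
\noindent\textbf{Fifth step:} Turning to (ii), we cut the high frequencies into windows and bound the contribution of each window.

\smallskip
We apply \eqref{smooth} to $\widetilde F=F_0+n^{-1}F_1+n^{-2}F_2$, with $N=n^3$ if $k\geqslant3$ and $N=n^{5/2}$ if $k=2$. Choose a smooth $v\geqslant0$ supported in $[-1,1]$ with $\sum_{q\in\mathbb Z}v(\cdot-q)=1$. Put $\mathcal I_q=[(q-1)\sqrt n,(q+1)\sqrt n]$ and $\theta_q=qn^{-5/2}$. For $|q|>n$, put
\[
g_q(t)=\frac{\omega(t/N)\,v(t/\sqrt n-q)}t,\qquad
H_q=|q|\sqrt n\,\sup_x\Big|\int e^{-\ii tx}\varphi_n(t)g_q(t)\,dt\Big| .
\]
The windows with $|q|\leqslant n$ are covered by \eqref{low}, and the $\chi_r$ are negligible on the others. Hence
\begin{equation}\label{red}
\mathcal R_{n,2}\leqslant\frac CN+\frac C{n^3}\sum_{n<|q|\leqslant2N/\sqrt n}\frac{H_q}{|\theta_q|}.
\end{equation}
We claim that, for every integer $1\leqslant m\leqslant n^{1-\delta}$ and up to a negligible term,
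\begin{equation}\label{window}
H_q\leqslant Cn^\delta\sqrt m\ \sup_{t\in\mathcal I_q}\,[tn^{-3}Q_4]_m .
\end{equation}
The integral defining $H_q$ equals $\E\,\check g_q(T-x)$, where $\check g_q(y)=\int e^{\ii ty}g_q(t)dt$. Integration by parts gives $|\check g_q(y)|\leqslant C_p|q|^{-1}(1+\sqrt n|y|)^{-p}$ for every $p$.

Let $T^0$ be the value of $\mathcal T_h(S)$ when the first $3m$ vectors of each sample are replaced by zero, and put $\varrho=n^\delta\sqrt{m/n}$. The $L^p$ norm of $T-T^0$ is at most $C_p\sqrt{m/n}$, so $P(|T-T^0|>\varrho)$ is negligible. As $\sqrt n\varrho\geqslant n^\delta$, we may restrict $\E\,\check g_q(T-x)$ to the event $\Omega=\{|T^0-x|\leqslant2\varrho\}$, with a negligible error.

By \eqref{low} with $s=0$, $\int_{|t|\leqslant\sqrt n}|\varphi_n|\leqslant C$. Then \eqref{ess} gives $P(|T-x|\leqslant3\varrho)\leqslant C\varrho$, whence $P(\Omega)\leqslant C\varrho$. The event $\Omega$ depends only on the vectors that were not replaced. Given these, $tT$ is $tn^{-3}Q_4$, evaluated at the sum of the $3km$ others, plus a function of order at most three. Therefore
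\[
\big|\E\big(\mathbf 1_\Omega\,\check g_q(T-x)\big)\big|\leqslant C\varrho\int|g_q(t)|\,[tn^{-3}Q_4]_m\,dt .
\]
Since $\int|g_q|\leqslant C/|q|$, this proves \eqref{window}. The quantity $H_q$ does not depend on $m$, so $m$ may be chosen separately for each pair of windows.

\bigskip
\noindent\textbf{Sixth step:} We sum over the windows.

\smallskip
Call an index $q$ with $|q|\leqslant2N/\sqrt n$ \emph{active} if $\sup_{\mathcal I_q}|\varphi_n|>n^{-4}$. The other indices contribute $O(n^{-4}\log n)$ to \eqref{red}. The index $0$ is active, and by \eqref{gap} no two active indices satisfy $n^\delta\leqslant|q-q'|\leqslant n^{3/2-\delta}$. Sort the active indices with $|q|>n$ by their residue modulo $\lceil n^\delta\rceil$, and let $\mathcal C$ be one of the classes. The points $\theta_q$, $q\in\mathcal C$, lie in $[-2,2]$ and are at distance at least $n^{-1-\delta}$ from each other and from $0$.

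For $\vartheta\in[n^{-1-\delta},4]$, take $m=\max(1,\lfloor n^{-2\delta}/(2\vartheta)\rfloor)$, so that $m\leqslant\min(n^{1-\delta},4/\vartheta)$. Whenever $\vartheta/2\leqslant|\theta-\theta'|\leqslant2\vartheta$, we have
\[
[\theta Q_4]_m[\theta'Q_4]_m\leqslant C(n^{6\delta}\vartheta)^{D/2}.
\]
This is Lemma \ref{quart} if $2\vartheta\leqslant n^{-2\delta}$, and is trivial otherwise. We combine it with \eqref{window}, first for $\vartheta=|\theta_q|$ and $\theta'=0$ (where $[0]_m=1$), then for $\vartheta=|\theta_q-\theta_{q'}|$. With $L=n^{(3D+2)\delta}$, we get, for distinct $q,q'\in\mathcal C$,
\begin{equation}\label{rep}
H_q\leqslant CL|\theta_q|^{(D-1)/2},\qquad H_qH_{q'}\leqslant CL|\theta_q-\theta_{q'}|^{D/2-1}.
\end{equation}

If $k=2$, then $D=3$ and $H_q/|\theta_q|\leqslant CL$. Moreover $|\theta_q|\leqslant2n^{-1/2}$, so $\mathcal C$ has $O(n^{1/2+\delta})$ elements. Summing over the classes in \eqref{red} gives $\mathcal R_{n,2}\leqslant CLn^{-5/2+2\delta}$.

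If $k\geqslant3$, then $D\geqslant6$, and \eqref{rep} implies
\[
H_q\leqslant CL|\theta_q|,\qquad (H_qH_{q'})^{1/2}\leqslant CL|\theta_q-\theta_{q'}| .
\]
So the points $\theta_q$, $q\in\mathcal C$, with $\lambda<H_q\leqslant2\lambda$ are at distance at least $c\lambda/L$ from each other and from $0$. There are at most $n^3$ of them, and their sum of $H_q/|\theta_q|$ is at most $CL\sum_{i\leqslant n^3}i^{-1}\leqslant CL\log n$. There are $O(\log n)$ dyadic values of $\lambda$ between $n^{-2}$ and $CL$. The indices with $H_q\leqslant n^{-2}$ contribute at most $Cn^{-1+\delta}\log n$ to the sum. Summing over the classes gives $\mathcal R_{n,2}\leqslant CLn^{-3+\delta}\log^2n$.

In both cases $\delta$ is arbitrarily small, which proves (ii).\hfill$\square$

\subsection{Proof of Proposition \ref{gauss}}

The map $x\mapsto K(x,\cdot)$ is continuous, and its values at distinct points are linearly independent. If $\mathbb P$ has infinite support, $\int K(x,\cdot)^{\otimes2}d\mathbb P(x)$ therefore has infinite rank, and so does $V$.

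Assume \eqref{tv}, rescale $e$ so that $2\gamma\|e\|^2=1$, and put $d_r(x)=(K(x+re,\cdot)-K(x,\cdot))/r$. Then $\|d_r(x)\|\leqslant1$. The inner product $\ip{d_r(x)}{d_{r'}(x)}$ does not depend on $x$ and tends to $1$ as $r,r'\to0$. Hence $d_r$ converges uniformly to a continuous map $d_0$, given by $d_0(x)(y)=2\gamma\ip e{y-x}K(x,y)$.

The values of $d_0$ at distinct points $x_i$ are linearly independent. To see this, restrict them to a line $y=su$ such that $\ip eu\ne0$ and the $\ip{x_i}u$ are distinct. Up to a common factor, they become nonzero polynomials in $s$ times distinct exponentials.

Let $\nu_r$ be the minimum of the distributions of $X$ and $X-re$. Its mass is at least $c>0$ for small $r$. Both $\nu_r$ and its image under $x\mapsto x+re$ are bounded above by $\mathbb P$. Take the images of $\nu_r/2$ under $x\mapsto(x,x+re)$ and $x\mapsto(x+re,x)$, add them, and complete the margins to $\mathbb P$ by mass on the diagonal. This defines an exchangeable pair with $\|\phi(X)-\phi(X')\|\leqslant r$ and $\Sigma_r=\int d_r^{\otimes2}d\nu_r$.

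Any sequence $r\to0$ has a subsequence along which $d\nu_r/d\mathbb P$ converges weakly in $L^2(\mathbb P)$, to the density of a measure $\nu$ of mass at least $c$. The map $g\mapsto\int d_0^{\otimes2}g\,d\mathbb P$ from $L^2(\mathbb P)$ to $\mathcal S$ is Hilbert--Schmidt, hence compact. So $\Sigma_r\to\int d_0^{\otimes2}d\nu$ in norm. Finally, $\nu\{x\}=\lim\nu_r\{x\}\leqslant\lim\mathbb P\{x+re\}=0$ for every $x$. Thus $\nu$ has infinite support, and the limit has infinite rank.\hfill$\square$

\subsection{Proof of Proposition \ref{lower}}

The assumptions hold by Proposition \ref{gauss}. Let $m=n/k$ and $a=1-e^{-2\gamma}$. On the support of $\mathbb P$, $K(x,y)=1-a+a\mathbf 1_{\{x=y\}}$. So the inner products between differences $\phi(x)-\phi(y)$ belong to $a\mathbb Z$. Since
\[
m^2\widehat V_j=\sum_{i<i'}\big(\phi(X_i^{(j)})-\phi(X_{i'}^{(j)})\big)^{\otimes2},
\]
the statistic $n\widehat T_n=m\sum_{j\ne\ell}\|\widehat V_j-\widehat V_\ell\|^2$ takes its values in $a^2m^{-3}\mathbb Z$. It is nonnegative with bounded expectation. By Markov's inequality, at least half of its mass is carried by $O(n^3)$ points. Its distribution function therefore has a jump of size at least $2cn^{-3}$, which gives the lower bound. The normalized GMMD statistic is nonnegative, has bounded expectation and takes its values in $am^{-1}\mathbb Z$, so the same argument applies.\hfill$\square$

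\end{document}
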